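# The Minimum Necessary Rank of Linear Projections in Privacy-Preserving Data Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Wang and Zhao proposed that a data miner guide each data provider to disclose only a rank-$k$ linear projection of its tuple, with $k$ the minimum necessary for accurate classification. We determine the order of this minimum for linear classifiers and decision trees over $n$ real attributes, in the worst case over data distributions.

For linear classifiers with margin $\gamma$ and label noise at most $\nu<1/2$, both known, rank one suffices. Our scheme reaches error $\nu+\varepsilon$ with a number of providers polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$, each sending one locally private bit. Without guidance, even rank $n-1$ cannot achieve this.

For decision trees with $n+1$ leaves, no scheme of rank $o(n)$ succeeds with polynomially many providers. When $k\le n/2$ and $\log n\ll\log(1/\varepsilon)\ll k^2/n$, the optimal number of providers is $(1/\varepsilon)^{(2+o(1))(n-k)/k}$, and disclosing random attributes attains it. The lower bound rests on a general equivalence: if a learning problem constrains only the signs of the attributes and the label, then $k$ linear measurements per provider are worth exactly $k$ raw attributes.

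## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications, *Data mining*

## General Terms

Security, Theory

## Keywords

Privacy-preserving data mining, Linear measurements, Local privacy

## 1. INTRODUCTION

This paper asks how much of a private tuple must be disclosed in order to build an accurate classifier. We consider a client-to-server system with one data miner and many data providers. Each provider holds one labeled tuple and is contacted once.

Schemes for such systems fall into two categories. In the first, the perturbation is fixed before data collection begins, as in the randomization approach [1]. In the second, introduced for classification by Zhang, Wang and Zhao [22], the miner uses earlier reports to choose a subspace, and the next provider projects its tuple onto it. The dimension of the subspace is the *disclosure level*. Their aim is to make it the minimum necessary, and they set it by an eigenvalue heuristic. Three questions remain:

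- How small can the rank be?
- Does guidance from the miner reduce it?
- Are general projections more useful than simply withholding attributes?

We answer these questions for real-valued attributes. The answers depend sharply on the type of classifier.

- **Linear classifiers need rank one.** Given a margin $\gamma$ and a noise bound $\nu$, a guided rank-one scheme learns to error $\nu+\varepsilon$. Its cost is polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$, so exponentially small margins are allowed (Theorem 5.3). It is locally private against a malicious miner. Every unguided scheme of rank below $n$ needs $\Omega(1/(n^{3/2}\gamma\log(1/\gamma)))$ providers (Theorem 5.5).
- **For problems defined by signs, projections are worth exactly as much as attributes.** The two models have the same minimax error for every rank and every number of providers (Theorem 6.2).
- **Decision trees need a constant fraction of all dimensions** if the number of providers is to be polynomial. This holds even for choosing between two known trees with $n+1$ leaves. In the range stated in the abstract we find the exact exponent, and guidance does not improve it (Corollary 6.6).

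The closest earlier work concerns learning from $k$ visible attributes [3, 4], population recovery [13, 20], and learning noisy linear classifiers from complete tuples [11, 14]. Our lower bounds differ from the first two lines of work in allowing arbitrary, adaptively chosen real matrices and exact reports. Our scheme attains the error guarantee of the third while using one linear functional of each tuple.

Section 2 defines the model and reviews earlier work. Sections 3 and 4 present the rank-one scheme, and Section 5 analyzes it. Section 6 proves the equivalence and the results on decision trees. Section 7 concludes.

## 2. PROJECTION APPROACH AND ITS PROBLEMS

### 2.1 Overview

There are $m$ providers, holding independent pairs $(x,y)\in\mathbb R^n\times\{\pm1\}$ from an unknown distribution. The error of a classifier $h$ is $\operatorname{err}(h)=\Pr[h(x)\ne y]$. A prime denotes transposition, $\operatorname{sgn}0=1$, and TV is total variation distance. The letters $C$ and $c_0$ denote positive absolute constants.

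DEFINITION 1. *In a **rank-$k$ scheme**, the miner sends each provider a real $k\times n$ matrix $V$. The matrix may depend on earlier reports, on random coins, and on the provider's label. The provider reports a possibly randomized function of $(Vx,y)$. At the end the miner outputs any classifier.*

*The scheme is **unguided** if the matrices do not depend on earlier reports. It is a **$k$-attribute scheme** if their rows are coordinate vectors.*

A scheme *learns to error $\varepsilon$* if its output has error at most $\varepsilon$ with probability at least $9/10$. Our lower bounds allow exact reports of $(Vx,y)$ and unlimited computation.

This model departs from [22] in two ways. First, the miner may process the reports as it likes. Second, the projection acts on real attributes, whereas [22] projects a binary encoding and then rounds at random. On binary vectors a generic linear functional is injective, so rank alone would impose no restriction there.

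### 2.2 Problems

Known methods for linear classifiers pay heavily for a small margin $\gamma$. A fixed random projection uses rank of order $\gamma^{-2}$ [2]. One-point convex optimization [16] can be run at rank one, but uses a number of providers polynomial in $1/\gamma$. Algorithms that depend only polynomially on the number of bits of precision [5, 11, 14] apply nonlinear operations, such as normalization and outlier removal, to whole tuples.

Attribute schemes are the restricted focus of attention model [3]. A few attributes suffice for the squared loss [8], but not for the hinge loss [7] or for decision lists [4]. These impossibility results do not by themselves cover projections, since the one-dimensional projections of a distribution determine it. Lower bounds for non-interactive local privacy [12] do not cover them either, since an exact projection is not locally private.

## 3. A RANK-ONE SCHEME

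DEFINITION 2. *A distribution is **$(\gamma,\nu)$-linear** if there are a unit vector $w^*$ and $b^*\in[-1,1]$ such that, almost surely,*
$$\|x\|\le1,\qquad |\langle w^*,x\rangle-b^*|\ge\gamma,\qquad \Pr[y\ne\operatorname{sgn}(\langle w^*,x\rangle-b^*)\mid x]\le\nu<\tfrac12 .$$

The noise rate may vary with $x$. Replacing $x$ by $(x,1)/\sqrt2$ removes the offset, at most halves the margin, and preserves rank. In describing and analyzing the scheme we therefore assume $b^*=0$, $\gamma\le1$ and $n\ge2$. We identify $w$ with the classifier $\operatorname{sgn}\langle w,x\rangle$.

The miner maintains an ellipsoid $\{c+Au:\|u\|\le1\}$ containing the good classifiers. To shrink it, the miner needs a weighted mean of the tuples, in which each weight depends nonlinearly on the whole tuple. We express this mean as an average of sine waves, each of which depends on one projection. Covering all scales down to $\gamma$ costs only a logarithmic factor.

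Let $\varepsilon\in(0,1)$, and let $\alpha\in(0,1]$ be the privacy parameter. Put
$$\ell=\ln\frac{2n}{\varepsilon\gamma},\qquad I=\Big\lceil 8n(n+1)\ln\frac4\gamma\Big\rceil,\qquad \sigma=\frac1{4n^{3/2}},\qquad \rho=\frac{\varepsilon\sigma}{100},\qquad B=\Big\lceil\frac{Cn^4\ell^3}{\varepsilon^4\alpha^2}\Big\rceil .$$

**Algorithm 1** The rank-one scheme

For the data miner: set $c=0$ and $A=2\,\mathrm{Id}$. Repeat the following at most $10(I+1)$ times.

1. Draw $g_0\sim N(0,\mathrm{Id}_n)$ conditioned on $\|g_0\|\le2\sqrt n$. Set $w=c+\sigma Ag_0$.
2. Send a *test* to $B$ new providers and estimate $\operatorname{err}(w)$. If the estimate is at most $\nu+3\varepsilon/4$, output $w$ and stop.
3. Send independent *probes* to $B$ new providers, obtaining $\hat p\in\mathbb R^n$ and $\hat q\in\mathbb R$.
4. If $\hat q\ge\varepsilon/5$ and $\hat p\ne0$, make a *cut*. With $e=\hat p/\|\hat p\|$, set
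$$c\leftarrow c+\frac{Ae}{2n+2},\qquad A\leftarrow A\left(\frac{2n+1}{2n+2}\,ee'+\sqrt{\frac{n^2-1/4}{n^2-1}}\,(\mathrm{Id}-ee')\right).\tag{1}$$

For a data provider: check the guidance, compute one projection, and return one bit as in Section 4.2.

## 4. BASIC COMPONENTS

### 4.1 Perturbation Guidance

A test consists of the vector $w$. To define a probe, let
$$H=3(I+1)(4/\gamma)^6,\qquad t_0=\frac{\rho}{\sigma H},\qquad t_1=\frac4{\rho\gamma^2},\qquad L=\ln\frac{t_1}{t_0}=O(\ell).$$
The miner draws four independent variables:

- $t\in[t_0,t_1]$ with density $1/(Lt)$;
- $\tau$ uniform in $\{\pm1\}$;
- $\xi\in\mathbb R$ with density $(1-\cos\xi)/(\pi\xi^2)$;
- $g=(\bar g,g_{n+1})\sim N(0,\mathrm{Id}_{n+1})$.

The density of $\xi$ is the Fejér kernel, so $\mathbb E\cos(\xi s)=\Lambda(s)$, where $\Lambda(s)=\max(1-|s|,0)$. With $\kappa=1-2\nu$, the probe is the triple
$$\theta=t\big((\xi+g_{n+1})w+\rho A\bar g\big),\qquad \psi=\xi\tau,\qquad r=\kappa\tau .$$

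### 4.2 Perturbation

Given a test, the provider computes $\varphi=y\operatorname{sgn}\langle w,x\rangle$. Given a probe, it checks that $|r|\le1$ and computes
$$\varphi=\tfrac12(y-r)\sin(\langle\theta,x\rangle-\psi).$$
In both cases $|\varphi|\le1$. The provider sends a bit $Y\in\{\pm1\}$ with mean $\varphi\tanh(\alpha/2)$.

For tests, the miner averages $\frac12(1-Y/\tanh(\alpha/2))$, which is unbiased for $\operatorname{err}(w)$. For probes, it averages the vectors $4LgY/\tanh(\alpha/2)$ and writes the result as $(\rho\hat p,-\hat q)$.

## 5. PERFORMANCE ANALYSIS

### 5.1 Error Analysis

Fix an iteration. Write $a=\langle w,x\rangle$, $b=A'x$ and $v=(\rho b,a)\in\mathbb R^{n+1}$. Define
$$\omega(x)=\int_{t_0}^{t_1}\Lambda(t|a|-1)\,e^{-t^2\|v\|^2/2}\,dt\ \ge0,$$
$$p=\mathbb E[(y-\kappa\operatorname{sgn}a)\,\omega\,b],\qquad q=\mathbb E[(\kappa-y\operatorname{sgn}a)\,|a|\,\omega].$$
The weight $\omega$ is a smoothed multiple of $1/|a|$. Weighting by the inverse margin is known from work on bounded label noise [9, 11, 15], and representing kernels by random waves is known from [21]. Our weight is chosen so that both devices apply at once.

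LEMMA 5.1. *The estimates $\hat p$ and $\hat q$ are unbiased for $p$ and $q$. Every $w^\circ$ in the ball $G$ of radius $\gamma/2$ about $w^*$ satisfies*
$$\langle p,\,A^{-1}(w^\circ-w)\rangle\ge q.\tag{2}$$

PROOF. The argument of the sine is $\xi(ta-\tau)+t\langle g,v\rangle$. Since $\mathbb E[ge^{i\langle g,u\rangle}]=iue^{-\|u\|^2/2}$,
$$\mathbb E_{g,\xi}\big[g\sin(\xi(ta-\tau)+t\langle g,v\rangle)\big]=\Lambda(ta-\tau)\,tv\,e^{-t^2\|v\|^2/2}.$$
The factor $\Lambda(ta-\tau)$ vanishes unless $\tau=\operatorname{sgn}a$, and then equals $\Lambda(t|a|-1)$. Averaging over $\tau$ and $t$ gives
$$4L\,\mathbb E[g\varphi\mid x,y]=(y-\kappa\operatorname{sgn}a)\,\omega\,v.$$
The mean of the right side is $(\rho p,-q)$.

For $w^\circ\in G$, the signs of $\langle w^\circ,x\rangle$ and $\langle w^*,x\rangle$ agree. Hence $\mathbb E[y\mid x]\langle w^\circ,x\rangle\ge\kappa|\langle w^\circ,x\rangle|$, and
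$$0\le\mathbb E[(y-\kappa\operatorname{sgn}a)\,\omega\,\langle w^\circ,x\rangle]=\langle p,A^{-1}(w^\circ-w)\rangle-q.\qquad\square$$

LEMMA 5.2. *Suppose that the ellipsoid contains $G$ and that $\|c\|+\|A\|\le H$. With probability at least $1/2$ over $g_0$, either $\operatorname{err}(w)\le\nu+\varepsilon/2$ or $q\ge\varepsilon/4$.*

PROOF. Let $Z=\int_0^2\Lambda(s-1)e^{-s^2/2}ds$. Jensen's inequality gives $Z\ge e^{-7/12}>1/2$. Substituting $s=t|a|$ in the definition of $\omega$ gives
$$0\le Z-|a|\omega\le t_0|a|+\mathbf 1[t_1|a|<2]+\min\big(1,\,2\rho^2\|b\|^2/a^2\big).\tag{3}$$
The three terms account for the lower limit of integration, the upper limit, and the factor $e^{-s^2\rho^2\|b\|^2/(2a^2)}$.

Fix $x$. Since the ellipsoid contains $G$, we have $\|b\|\ge\gamma\|x\|/2\ge\gamma^2/2$. For an unconditioned Gaussian $g_0$, we have $\mathbb E|a|\le H$, and $a/\|b\|$ has density at most $0.4/\sigma$. The three terms in (3) thus have means at most $\rho/\sigma$, $0.8\rho/\sigma$ and $1.6\sqrt2\,\rho/\sigma$.

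The conditioning event for $g_0$ has probability at least $3/4$. Therefore $d=\mathbb E_x[Z-|a|\omega]$ has mean at most $6\rho/\sigma=0.06\varepsilon$. By Markov's inequality, $d\le\varepsilon/8$ with probability at least $1/2$.

Finally, $|\kappa-y\operatorname{sgn}a|\le2$ and $\mathbb E[\kappa-y\operatorname{sgn}a]=2(\operatorname{err}(w)-\nu)$. Hence
$$q\ge2Z(\operatorname{err}(w)-\nu)-2d,$$
which proves the claim. □

THEOREM 5.3. *Given $\gamma$ and $\nu$, Algorithm 1 learns every $(\gamma,\nu)$-linear distribution to error $\nu+\varepsilon$. It has rank one, outputs a linear classifier, and uses*
$$m=O\!\left(\frac{n^6\ell^4}{\varepsilon^4\alpha^2}\right)$$
*providers. Each provider costs polynomially many real operations and random draws.*

PROOF. The resource bounds follow from the description. Call an iteration *accurate* if its estimate of $\operatorname{err}(w)$ is within $\varepsilon/4$ and, when Step 3 is reached, $\|\hat p-p\|$ and $|\hat q-q|$ are at most $\varepsilon/20$.

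Since $|g_jY|=|g_j|$, each coordinate of a probe estimate is subgaussian with parameter $O(L/\alpha)$. It suffices to estimate each coordinate within $\rho\varepsilon/(20\sqrt{n+1})$. By the choice of $B$ and a union bound, all iterations are accurate with probability at least $19/20$.

We show that accurate iterations keep $G$ inside the ellipsoid. Suppose that $\hat q\ge\varepsilon/5$, and let $w^\circ=c+Au\in G$ with $\|u\|\le1$. Then $q\ge3\varepsilon/20$ and $\|u-\sigma g_0\|\le2$. By (2),
$$\langle\hat p,u-\sigma g_0\rangle\ge\varepsilon/20>0.$$
Thus $\hat p\ne0$ and $\langle e,u\rangle\ge-\sigma\|g_0\|\ge-1/(2n)$.

Update (1) is the standard shallow cut [17], whose ellipsoid contains all such $u$. Indeed, on the unit sphere its defining quadratic is a convex function of $\langle e,u\rangle$ that equals $1$ at both $-1/(2n)$ and $1$. A cut multiplies the volume by at most
$$\exp\Big(-\frac1{2(n+1)}+\frac3{8(n+1)}\Big)=\exp\Big(-\frac1{8(n+1)}\Big).$$
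The initial volume is $(4/\gamma)^n$ times that of $G$, so at most $I$ cuts occur.

Each cut multiplies $\|A\|$ by at most $\exp(3/(8(n^2-1)))$ and moves $c$ by at most $\|A\|$. Hence $\|A\|\le3(4/\gamma)^6$ and $\|c\|+\|A\|\le H$.

Lemma 5.2 therefore applies whenever all earlier iterations were accurate. Call an iteration *favorable* if the conclusion of that lemma holds, or the run has already stopped, or an earlier iteration was inaccurate. Each iteration is favorable with conditional probability at least $1/2$. By Hoeffding's inequality, at least $I+1$ of the $10(I+1)$ iterations are favorable with probability at least $19/20$.

In an accurate run, each favorable iteration that is executed either stops or cuts. The run must therefore stop, and Step 2 then guarantees error at most $\nu+\varepsilon$. □

### 5.2 Privacy Analysis

A small rank is not by itself a privacy guarantee, so we also bound the disclosure directly.

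THEOREM 5.4. *For any guidance that passes the provider's check, the report is $\alpha$-locally differentially private in the sense of [18]. Its mutual information with $(x,y)$, given the guidance, is at most $\alpha^2/4$ nats.*

PROOF. Let $\lambda=\tanh(\alpha/2)$. Each report has probability in $[(1-\lambda)/2,(1+\lambda)/2]$ whatever the tuple, and the ratio of these endpoints is $e^\alpha$. The mutual information is at most the average Kullback–Leibler divergence of the report from a fair bit. This is at most $\lambda^2\le\alpha^2/4$. □

### 5.3 Comparison with Unguided Schemes

THEOREM 5.5. *Let $n\ge3$ and $\gamma\le1/22$. An unguided scheme of rank $n-1$ that learns every $(\gamma,0)$-linear distribution to error $1/4$ needs $\Omega(1/(n^{3/2}\gamma\log(1/\gamma)))$ providers.*

PROOF. Draw $w^*$ uniformly from the unit sphere and $b^*$ uniformly from $[-10\gamma,10\gamma]$. Let $y$ be uniform, and let $x=x_0+(b^*+y\gamma)w^*$. Here $x_0$ is uniform in the ball of radius $1/2$ in $(w^*)^\perp$.

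Fix the miner's coins. For a given provider and label, let $u$ be a unit vector with $Vu=0$. It does not depend on $w^*$. Then
$$Vx=V\Big(x_0+(b^*+y\gamma)\big(w^*-u/\langle u,w^*\rangle\big)\Big).$$
The shift of $x_0$ lies in $(w^*)^\perp$ and has length at most $11\gamma/|\langle u,w^*\rangle|$. A shift of length $r$ changes the law of $x_0$ by at most $nr$ in TV. The density of $|\langle u,w^*\rangle|$ is at most $\sqrt n$. So, on average over $w^*$, replacing every $Vx$ by $Vx_0$ changes the experiment by $O(mn^{3/2}\gamma\log(1/\gamma))$ in TV.

After this replacement, the output is independent of $b^*$ given $w^*$. Averaged over $b^*$, the two class distributions are at TV distance $1/10$. The expected error is then at least $0.45$, so error at most $1/4$ has probability below $0.74$. Comparing with $9/10$ gives the bound. □

## 6. LIMITS OF THE PROJECTION APPROACH

Auxiliary symbols in this section are independent of those in Sections 3 to 5.

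### 6.1 Projections and Attributes

We hide a sign vector $z\in\{\pm1\}^n$ behind magnitudes of different scales. For $\sigma\in(0,1]$ and $T>0$, let
$$\hat z_j=e^{-G_j}\,(z_j/2+\sigma N_j),\tag{4}$$
where the $G_j$ are uniform on $[0,T]$, the $N_j$ are standard normal, and all are independent.

LEMMA 6.1. *For every $k\times n$ matrix $V$ there is a randomized procedure with the following behavior. It draws a set $R\subseteq\{1,\dots,n\}$ without looking at $z$, reads only $(z_j)_{j\in R}$, and outputs a vector distributed exactly as $V\hat z$. For every integer $d\ge1$,*
$$\Pr[|R|\ge k+d]\le\binom nd\Big(\frac{\ln(en/\sigma)}{T}\Big)^d.\tag{5}$$

The conditioning step below follows the isolation lemma [19]. Simulations of linear queries by coordinate queries are known over $\mathbb F_2$, by a different mechanism [10].

PROOF. After deleting dependent rows, we may assume that $V$ has rank $k$. The cases $k=0$ and $k=n$ are trivial.

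Draw all the $G_j$, and let $c_j$ be the $j$th column of $V$ multiplied by $e^{-G_j}$. Let $S$ be the $k$-set maximizing $|\det(c_i)_{i\in S}|$, with ties broken in a fixed order. For $j\notin S$, let $a_j\in\mathbb R^S$ be the coordinates of $c_j$ in the basis $(c_i)_{i\in S}$. By Cramer's rule and maximality, $\|a_j\|_\infty\le1$.

In this basis, $V\hat z$ has coordinates
$$z_S/2+\sigma N_S+\sum_{j\notin S}(z_j/2+\sigma N_j)a_j .$$
Split $\sigma N_S$ into independent Gaussian vectors $Z_j$, $j\notin S$, each with covariance $\sigma^2\mathrm{Id}/(n-k)$. It then suffices to read $z_S$ and to generate the independent vectors
$$Y_j=(z_j/2+\sigma N_j)a_j+Z_j .$$
Let $Q_j^\pm$ be the law of $Y_j$ when $z_j=\pm1$. The noise $Z_j$ alone ensures that
$$t_j:=\mathrm{TV}(Q_j^+,Q_j^-)\le\min\big(1,\ \sqrt n\,\|a_j\|_2/\sigma\big)\le\min\big(1,\ n\|a_j\|_\infty/\sigma\big).$$
Write $Q_j^\pm=(1-t_j)Q_j+t_j\tilde Q_j^\pm$, where $Q_j$ does not depend on the sign. Let $R$ contain $S$, and each $j\notin S$ independently with probability $t_j$. Draw $Y_j$ from $\tilde Q_j^{z_j}$ if $j\in R$, and from $Q_j$ otherwise. This simulation is exact.

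To prove (5), fix a $d$-set $J$ and condition on $(G_i)_{i\notin J}$. If $S\cap J=\emptyset$, then $S$ is the maximizing set among those disjoint from $J$, and that set is now fixed. Relative to it, $\|a_j\|_\infty=K_je^{-G_j}$ for $j\in J$, where each $K_j$ is fixed. Maximality requires each of these numbers to be at most $1$. By the independence of $(G_j)_{j\in J}$,
$$\Pr[J\subseteq R\setminus S]\le\Big(\frac1T\int_0^\infty\min\big(1,\tfrac n\sigma e^{-u}\big)\,du\Big)^d=\Big(\frac{\ln(en/\sigma)}T\Big)^d .$$
A union bound over $J$ completes the proof. □

The *truncated* version of $\hat z$ is (4) conditioned on $|\sigma N_j|\le1/4$ for all $j$. It is within $2ne^{-1/(32\sigma^2)}$ of $\hat z$ in TV. Its signs are $z$, and its magnitudes lie in $[e^{-T}/4,\,3/4]$.

Let $\mathcal P$ be any family of distributions on $\{\pm1\}^n\times\{\pm1\}$. Let $\mathcal P^\uparrow$ consist of all distributions on $(\mathbb R\setminus\{0\})^n\times\{\pm1\}$ under which the law of $(\operatorname{sgn}x,y)$ belongs to $\mathcal P$.

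THEOREM 6.2. *Allow randomized classifiers. For every $\mathcal P$, $k$ and $m$, the minimax expected error of rank-$k$ schemes on $\mathcal P^\uparrow$ with $m$ providers equals that of $k$-attribute schemes on $\mathcal P$ with $m$ providers.*

PROOF. A rank-$k$ scheme can request $k$ attributes and take their signs. This gives one inequality.

Conversely, take a rank-$k$ scheme and providers with $(z,y)\sim P\in\mathcal P$. Answer each of its requests by Lemma 6.1, giving up if $|R|>k$. Since $R$ is drawn before $z$ is read, this is a $k$-attribute scheme. If the simulated scheme outputs $h$, classify a new $z$ by applying $h$ to a fresh truncated $\hat z$.

The law of a truncated $\hat z$ together with $y$ belongs to $\mathcal P^\uparrow$. The simulated run differs from a true run on this law by at most
$$m\big(2ne^{-1/(32\sigma^2)}+n\ln(en/\sigma)/T\big)$$
in TV. Choosing $\sigma$ small and then $T$ large makes this arbitrarily small. □

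Thus every additional dimension can matter. Consider the two classifiers $\pm\prod_{j\le k+1}\operatorname{sgn}x_j$. One provider identifies the correct one at rank $k+1$. Under uniform signs, any $k$ attributes are independent of the label. So at rank $k$ the minimax error is $1/2$ for every number of providers.

### 6.2 A Lower Bound for Decision Trees

A decision tree compares one attribute with a threshold at each node. We use two trees, each with $n+1$ leaves:
$$f_+(x)=+1\iff\text{all }x_j>-1,\qquad f_-(x)=-1\iff\text{all }x_j\le1 .$$

For a law $\mu$ on the nonnegative integers, let $\mu^{(p)}$ be the law of $\mathrm{Bin}(W,p)$ with $W\sim\mu$. The next lemma adapts a construction of Polyanskiy, Suresh and Wu [20]. The exponent in our bounds is the one they found for population recovery; see also [13].

LEMMA 6.3. *Let $0<\zeta\le1/10$ and $\lambda>0$. There are laws $\mu_0,\mu_1$ with $\mu_0(0)=0$ and $\mu_1(0)=\zeta e^{-\lambda}/2$ such that, for all $0\le p\le3/4$,*
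$$\chi^2\big(\mu_1^{(p)}\,\|\,\mu_0^{(p)}\big)\le\exp\Big(-2\lambda\Big(\frac1{p+\zeta}-1\Big)\Big).$$

PROOF. Let $r=1-\zeta$ and $\mu_0(w)=\zeta r^{w-1}$ for $w\ge1$. The function
$$F(u)=\exp\Big(-\lambda\frac{1+ru}{1-ru}\Big)$$
is bounded by $1$ on $|u|<1/r$, so its $w$th Taylor coefficient has modulus at most $r^w$. Let $\mu_1-\mu_0$ have generating function $\Delta(u)=\frac\zeta2(1-u)F(u)$. The coefficient bound shows that $\mu_1\ge0$. Its total mass is one because $\Delta(1)=0$, and $\mu_1(0)=\zeta e^{-\lambda}/2$.

The case $p=0$ is trivial. Otherwise, passing to $\mu^{(p)}$ substitutes $u=1-p+pv$ in the generating function. Put $D=\zeta+rp$ and $q=rp/D<1$, so that $1-ru=D(1-qv)$. Expanding $\zeta u/(1-ru)$ gives
$$\mu_0^{(p)}(j)\ge\zeta(1-p)q^j/D\ge\zeta q^j/4 .$$
On the circle $|v|=q^{-1/2}$ we have $|ru|\le1-D+D\sqrt q<1$, so $|1-u|\le3$. We also have
$$\operatorname{Re}\frac{1+ru}{1-ru}=\frac2D\operatorname{Re}\frac1{1-qv}-1\ge\frac1D-1 .$$
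Parseval's identity on this circle now bounds the divergence by
$$\frac4\zeta\max|\Delta|^2\le9\zeta\,e^{-2\lambda(1/D-1)}.$$
Since $9\zeta\le1$ and $D\le p+\zeta$, the lemma follows. □

THEOREM 6.4. *Let $n$ be even, $0<\beta=k/n\le1/2$, $0<\eta\le1/10$ and $0<\varepsilon<\eta\beta/10$. Suppose that a rank-$k$ scheme learns to error $\varepsilon$ whenever the labels are given exactly by $f_+$ or by $f_-$. Then*
$$m\ge c_0\min\left\{\Big(\frac{\eta\beta}{10\varepsilon}\Big)^{\frac{2}{(1+4\eta)\beta}-2},\ e^{\eta^2k/2}\right\}.$$
*This holds even if $x\in[-2,2]^n$ and every attribute is at distance at least $\gamma=n^{-C/(\eta\beta)}$ from both thresholds.*

PROOF. *The distributions.* Apply Lemma 6.3 with $\zeta=\eta\beta$ and $e^{-\lambda}=10\varepsilon/\zeta$, so that $\mu_1(0)=5\varepsilon$. In (4), take $\sigma=1/(8\sqrt n)$ and $T=e^2\ln(en/\sigma)/(\eta\beta)$. For $b\in\{\pm1\}$, define $D_b$ as follows.

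1. Draw $y$ uniformly. Independently draw $a\in\{\pm1\}^n$ uniformly among the vectors with $n/2$ entries of each sign.
2. Draw $W\sim\mu_1$ if $y=b$, and $W\sim\mu_0$ otherwise.
3. Throw $W$ balls independently and uniformly into the set $S_y=\{j:a_j=y\}$. Put $z_j=a_j$ if $j$ receives a ball, and $z_j=-a_j$ otherwise.
4. Let $x=a+\hat z$, with $\hat z$ truncated.

An attribute that receives no ball lies in $(-1,1)$. An attribute that receives one satisfies $yx_j>1$. Since $\mu_0(0)=0$, the tree $f_b$ labels $D_b$ exactly. Every attribute is at distance at least $e^{-T}/4\ge\gamma$ from the thresholds.

Given $W=0$, the law of $x$ depends on neither $y$ nor $b$. This event has probability $5\varepsilon/2$ under $D_b$, and on it the label is $b$. So the errors of any classifier under $D_+$ and $D_-$ sum to at least $5\varepsilon/2$. No classifier has error at most $\varepsilon$ under both. The two runs of a successful scheme are therefore at TV distance at least $4/5$.

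*The reduction to attributes.* Remove the truncation, and generate each report $Vx=Va+V\hat z$ by Lemma 6.1. Given the history and the label, $R$ is independent of $a$ and of the balls. Taking $d=\lfloor\eta k\rfloor+1$ in (5) and using $\binom nd\le(en/d)^d$ gives
$$\Pr[|R|>(1+\eta)k]\le e^{-\eta k}.$$
For a fixed $R$ of size at most $(1+\eta)k$, Hoeffding's inequality for sampling without replacement gives
$$\Pr\big[|R\cap S_y|>(1+\eta)^2k/2\big]\le e^{-\eta^2k/2}.$$
On either event, replace the report by a blank. Together, these changes move each run by $O(me^{-\eta^2k/2})$ in TV.

*The information in one report.* Given the history, the label $y$, the vector $a$ and the coins that determine $R$ have the same joint law for both values of $b$. Given these, the report depends on $b$ only through the number of balls in $R\cap S_y$. That number is $\mathrm{Bin}(W,p)$, where
$$p=2|R\cap S_y|/n\le(1+\eta)^2\beta\le3/4 .$$
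Moreover $p+\zeta\le(1+4\eta)\beta$. Let
$$\chi=\Big(\frac{10\varepsilon}{\eta\beta}\Big)^{\frac2{(1+4\eta)\beta}-2}.$$
By Lemma 6.3, the two laws of the report have Hellinger affinity at least $1-\chi/2$, whatever the history. By induction on the providers, the two runs have affinity at least $(1-\chi/2)^m$. Their TV distance is thus at most $\sqrt{m\chi}$. We conclude that
$$4/5\le\sqrt{m\chi}+O(me^{-\eta^2k/2}),$$
which proves the theorem. □

### 6.3 A Matching Unguided Scheme

The upper bound applies population recovery [13, 20] to the leaves of a tree. We include an explicit estimator.

THEOREM 6.5. *Let $0<\beta=k/n\le1/2$, $0<\eta\le1/10$ and $0<\varepsilon<1$. Put*
$$Q=\frac1\eta\Big(\frac{4s}\varepsilon\Big)^{\frac2{(1-\eta)\beta}-2},\qquad m=\lceil CnQ\ln(nQ)\rceil,$$
*and suppose that $m\le e^{\eta^2k/2}/20$. There is an unguided $k$-attribute scheme with $m$ providers that, on every distribution, learns to within $\varepsilon$ of the best tree with at most $s$ leaves.*

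PROOF. Let $p=(1-\eta)\beta$, $b=1/p-1\ge1+2\eta$ and $\delta=\varepsilon/(4s)$. For complex $t$, define
$$u(t)=\frac{t-1}{t+1},\qquad v(t)=1-\frac2{p(t+1)},\qquad K(t)=\frac{2\delta^{1-t}}{t^2-1}.$$
Then $u=1-p+pv$. Also $|u|\le1$ for $\operatorname{Re}t\ge0$, and $|v|=1$ for $\operatorname{Re}t=b$. For integers $j\ge0$, put
$$\phi(j)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}t=b}v(t)^jK(t)\,dt .$$
On this line $|t^2-1|\ge b^2-1+(\operatorname{Im}t)^2$. Hence
$$|\phi|\le\delta^{1-b}/\sqrt{b^2-1}\le\delta\sqrt Q .$$

We have $\mathbb E\,v^{\mathrm{Bin}(W,p)}=u^W$. Move the integral of $u^WK$ to the line $\operatorname{Re}t=0$. The pole at $t=1$ contributes $\mathbf 1[W=0]$, and the new line contributes at most $\delta$ in modulus. Therefore
$$\big|\mathbb E\,\phi(\mathrm{Bin}(W,p))-\mathbf 1[W=0]\big|\le\delta\quad\text{for every integer }W\ge0.\tag{6}$$

For each provider, the miner forms a set $R$ by including each attribute independently with probability $p$. It gives up if some $R$ has more than $k$ elements. By Chernoff's bound, this has probability at most $me^{-\eta^2k/2}\le1/20$.

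Consider a product of intervals $\prod_jJ_j$ and a label $y_0$. By (6), the statistic
$$\mathbf 1[y=y_0]\;\phi\big(|\{j\in R:x_j\notin J_j\}|\big)$$
estimates $\Pr[x\in\prod_jJ_j,\ y=y_0]$ with bias at most $\delta$.

On $m$ reports, these statistics take at most $2(m+1)^{2n}$ distinct vectors of values. By symmetrization and the maximal inequality for a finite class, the expected largest deviation of their averages from their means is $O(\delta\sqrt{Qn\ln(m+1)/m})$. For large $C$, all deviations are at most $\delta$ with probability at least $19/20$.

The error of a tree is a sum of at most $s$ such probabilities. All tree errors are thus estimated within $2s\delta=\varepsilon/2$. The miner outputs a tree with the least estimate. □

### 6.4 The Minimum Necessary Rank for Trees

Let $m^*$ be the least number of providers with which a rank-$k$ scheme learns to error $\varepsilon$ on every distribution labeled exactly by a tree with at most $s$ leaves.

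COROLLARY 6.6. *Let $n$ be even, $n+1\le s\le n^{O(1)}$ and $k\le n/2$.*

*(a) If $n\to\infty$, $\log n=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)=o(k^2/n)$, then*
$$m^*=(1/\varepsilon)^{(2+o(1))(n-k)/k},$$
*and an unguided attribute scheme attains this.*

*(b) No scheme of rank $o(n)$ learns with a number of providers polynomial in $n$, $1/\varepsilon$ and $1/\gamma$. Here $x\in[-2,2]^n$, and $\gamma$ bounds from below the distance of the attributes from the thresholds.*

*(c) Let $2^{-n/2}\le\varepsilon\le1/10$. Then $m^*=\infty$ if $k\le c_0\sqrt{n\log(1/\varepsilon)}$, and $m^*<\infty$ if $k\ge C\sqrt{n\log(s/\varepsilon)}$.*

PROOF. (a) Fix $\eta$. The main terms in Theorems 6.4 and 6.5 both have logarithm
$$(2+O(\eta)+o(1))\,\frac{n-k}k\,\ln\frac1\varepsilon .$$
This is $o(k)$, so the restrictions involving $e^{\eta^2k/2}$ are inactive for large $n$. Now let $\eta\to0$.

(b) Fix $\beta_0\le1/5$. For large $n$ the scheme has rank at most $\lfloor\beta_0n\rfloor$. Apply Theorem 6.4 at this rank, with $\eta=1/10$ and $\varepsilon=\gamma/n$. For large $n$ it gives $m\ge c_0\varepsilon^{-1/(2\beta_0)}$, while $n$ and $1/\gamma$ are at most $1/\varepsilon$. Since $\beta_0$ is arbitrary, no polynomial suffices.

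(c) Finiteness follows from Theorem 6.5 with $\eta=1/10$.

For the other claim we use the following result [6]. For $2^{-N}\le\delta\le1/3$, a polynomial that approximates OR on $N$ bits within $\delta$ has degree $\Omega(\sqrt{N\log(1/\delta)})$.

Take $N=n/2$ and $\delta=3\varepsilon$, and let $o$ be the all-negative point of $\{\pm1\}^N$. By linear programming duality, there is a function $\psi$ orthogonal to all polynomials of degree at most $k$, with $\sum|\psi|=1$ and $\psi(o)>3\varepsilon$. Let $\pi_1$ and $\pi_0$ be twice its positive and negative parts. These are distributions with equal $k$-attribute marginals, and $\pi_1(o)>6\varepsilon$ while $\pi_0(o)=0$.

Let the label be uniform. Give positive tuples the sign law $\pi_1\times\{o\}$ and negative tuples the sign law $\{o\}\times\pi_0$. Form a second distribution by exchanging $\pi_0$ and $\pi_1$. Each is labeled by a tree with $n/2+1$ leaves, and no $k$-attribute scheme can distinguish them.

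Lift both by the truncated form of (4). For any fixed $m$, the simulation in Theorem 6.2 makes the two runs of a rank-$k$ scheme arbitrarily close in TV. Yet the errors of any classifier on the two lifted distributions sum to more than $3\varepsilon$. The scheme therefore fails on one of them. □

## 7. FINAL REMARKS

For linear classifiers with exponentially small margins and polynomially many providers, guidance reduces the necessary rank from $n$ to one. For decision trees, in the range of Corollary 6.6(a), neither guidance nor the mixing of attributes improves the worst-case exponent.

These results have limits. The lower bounds concern linear maps of the raw attributes, with one matrix per provider. They do not apply to providers who evaluate a tree themselves, and they do not rule out gains on particular data sets. Unlike the scheme of [22], Algorithm 1 uses its own learner, and its polynomial is not optimized. The search over trees in Theorem 6.5 is not computationally efficient. It remains open to find the optimal number of providers for linear classifiers at rank one.

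## 8. REFERENCES

[1] R. Agrawal and R. Srikant. Privacy-preserving data mining. In *SIGMOD*, 2000.

[2] R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. In *FOCS*, 1999.

[3] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3):277–298, 1998.

[4] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 30, 1998.

[5] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[6] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[7] B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *NIPS*, 2016.

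[8] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12, 2011.

[9] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

[10] A. Chattopadhyay, N. Mande, S. Sanyal, and S. Sherif. Lifting to parity decision trees via stifling. In *ITCS*, 2023.

[11] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[12] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[13] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[14] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

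[15] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *NeurIPS*, 2024.

[16] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[19] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[20] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[21] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[22] N. Zhang, S. Wang, and W. Zhao. A new scheme on privacy-preserving data classification. In *KDD*, 2005.

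## APPENDIX

### Appendix A. NOTATION

| Symbol | Meaning |
|---|---|
| $m$ | number of data providers |
| $n$ | number of real attributes |
| $k$, $\beta$ | rank disclosed by a provider, and the fraction $k/n$ |
| $\varepsilon$ | target error or excess error |
| $\gamma$ | margin |
| $\nu$ | bound on the label noise |
| $\alpha$ | local privacy parameter |
| $s$ | number of leaves of a tree (Section 6) |
| $\hat z$ | real vector that hides the sign vector $z$, defined in (4) |
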